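# All subgame perfect equilibria of finite-horizon pricing competition among sellers with one unit each

Claude

*Autonomous unpublished manuscript*

## Abstract

Identical sellers, each holding one perishable unit, post prices over a finite horizon to a random number of short-lived buyers with a common reservation price. For general demand and three or more sellers, Fadavi (2022) obtained uniqueness among symmetric equilibria and left the unrestricted question open. We determine all subgame perfect equilibria, including asymmetric and history-dependent ones. We assume that profits are discounted or that every period may have no buyer, and that cumulative demand is stochastically nondecreasing in current demand, as it is when demands are independent. All equilibria give the same profits, and we find a necessary and sufficient condition for the strategies to be unique. The condition holds whenever demand has full support. When it fails, there is an explicit continuum of equilibria. With $N$ sellers, an infinite horizon, i.i.d. demand and discount factor $\delta<1$, the classification remains valid if $\delta q_0<1/N$, where $q_0$ is the probability of zero demand. The constant $1/N$ cannot be increased.

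## 1 Introduction

A seller of a hotel room or an airline seat must weigh a sale today against the chance of a better sale before the product expires. Under competition, waiting has an additional benefit: rivals who sell today are absent tomorrow. A model of this trade-off predicts prices and profits only to the extent that its equilibria agree with each other.

We study the dynamic Bertrand–Edgeworth model of Sun [11], in the finite-horizon form of Fadavi [6]. Each of $N$ sellers has one unit, and the number of buyers in a period is random. For general i.i.d. demand, the main results of [6] are uniqueness of equilibrium for two sellers and uniqueness of the *symmetric* equilibrium for $N$ sellers. Whether the oligopoly has other equilibria is left open in the conclusions of that paper.

We answer this question for every $N$ and every finite horizon. We require a monotonicity condition on demand and a cost of delay, stated as (H1) and (H2) below. With discounting, these cover every i.i.d. demand distribution, as well as many time-varying and correlated ones.

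- We list all subgame perfect equilibria and show that they give the same profits (Proposition 5, the main result).
- We give an exact criterion for uniqueness. Under Poisson demand, for example, the equilibrium is unique for all $N$ and all finite horizons. For i.i.d. demand the criterion depends only on $N$, the support of demand and whether there is more than one period (Corollary 6).
- For an infinite horizon with discounting and i.i.d. demand, we show that the list remains complete if $\delta q_0<1/N$. For some demand distributions, collusion becomes possible exactly at $\delta q_0=1/N$ (Proposition 7).

Section 2 discusses earlier work. Section 3 presents the model and the results, and Section 4 contains the proofs. Section 5 gives examples, and Section 6 concludes.

## 2 Related Literature

### 2.1 Static Models

Symmetric pricing games can have many asymmetric equilibria. Baye, Kovenock and de Vries [3] found a continuum of them in Varian's model of sales. In these equilibria, some firms follow a common distribution up to a cutoff and put their remaining probability on the reservation price. Barut and Kovenock [2] characterized the equilibria of symmetric all-pay auctions with several prizes. Johnen and Ronayne [8] showed that a generalized model of sales has a unique equilibrium exactly when some consumers compare just two prices.

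The cutoff form of our equilibria, and the role of the last two ranks in our uniqueness criterion, come from this literature. The one-period case of our game is essentially of this type, and we claim no novelty for it.

In those models a better rank never hurts a player. That property fails here: at some equilibrium prices, a seller would prefer to fall one place back and let a rival leave the market. The static results therefore cannot simply be applied period by period.

### 2.2 Dynamic Models

Dudey [5] studied a dynamic capacity-constrained duopoly with deterministic demand. Martínez-de-Albéniz and Talluri [9] treated fixed capacities when at most one buyer arrives per period. Deneckere and Peck [4] derived dynamic price dispersion in a competitive market.

The closest papers are [11] and [6]. Sun introduced the unit-capacity model with an infinite horizon, together with the option value and the symmetric mixed equilibrium. Fadavi derived their finite-horizon counterparts. Proposition 3.11 of [6] asserts symmetry under the added hypothesis that all sellers' supports have the same lower end. Its proof takes every continuation value to lie below that lower end. Section 5 shows that this inequality can fail for the parameters used in [6].

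Our contribution is a classification that needs neither symmetry nor a hypothesis on supports. The main new step is Lemma 1: a seller's expected opportunity cost, conditional on selling, rises when rivals become more likely to undercut it. This replaces the missing monotonicity in rank.

## 3 Methodology

Sellers randomize independently, and their strategies may depend measurably on the entire public history. A profile is a subgame perfect Nash equilibrium (SPNE) if it is a Nash equilibrium after every history. Uniqueness refers to behavior after all histories, including those that follow deviations.

### 3.1 The Model and Notation

There are $N\ge2$ sellers, periods $t=1,\dots,T$, and a discount factor $\delta\in(0,1]$. Each seller has one unit, which is worthless after period $T$. We normalize the buyers' reservation price to $1$.

In period $t$ the remaining sellers simultaneously post prices in $[0,\infty)$. Then $D_t$ buyers arrive, each wanting one unit. They buy the cheapest units priced at most $1$, with ties broken uniformly at random, and leave. Posting a price above $1$ is called *withholding*. Prices, demand and sales become public at the end of the period.

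Demand is exogenous. We write $h=(d_1,\dots,d_{t-1})$ for a demand history of positive probability, and assume the following.

- **(H1)** For all $h$, $t'\ge t$ and $a$, the probability $\Pr(D_t+\dots+D_{t'}\ge a\mid h,D_t=d)$ is nondecreasing in $d$ over the possible values of $D_t$.
- **(H2)** Either $\delta<1$, or $\Pr(D_t=0\mid h)>0$ for every $h$.

Condition (H1) holds for independent demands, for stochastically monotone Markov chains, and for Poisson demands with an unknown common rate.

#### 3.1.1 General Demand Model

A *state* $(n,h)$ consists of the number of remaining sellers and the demand history. Let $\tau$ be the first period $t'\ge t$ with $D_t+\dots+D_{t'}\ge n$. The *option value* is

$$V(n,h)=\mathbb E\big[\delta^{\tau-t}\mathbf 1\{\tau\le T\}\mid h\big],$$

with $V=0$ after period $T$. It is the value of being served last at price $1$, and it is nonincreasing in $n$. For a fixed state we use the following notation:

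- $D=\min\{D_t,n\}$ and $\pi_d=\Pr(D=d\mid h)$.
- $c_d=\delta V(n-d,(h,d))$ for $d<n$ with $\pi_d>0$, and $c_n=1$.
- $S=\{d\ge1:\pi_d>0\}$, with least element $m$ and greatest element $M$.
- $L=\mathbb E[c_D\mid h,D\ge1]$ and $U=c_M$.
- $k=\max\{d\in S:c_d<U\}$, defined when $L<U$.

Conditioning on current demand gives $V(n,h)=\sum_d\pi_dc_d$. The variable $\delta^{\tau-t}\mathbf 1\{\tau\le T\}$ is a nonnegative combination of the indicators of $\{D_t+\dots+D_{t'}\ge n\}$. Hence (H1) and (H2) give

$$c_d\text{ is nondecreasing in }d,\qquad 0\le c_d<1\ \text{ for }d<n.\tag{1}$$

In particular $L\le U$, and $m\le k<M$ when $L<U$.

The *stage game* $\Gamma(n,h)$ is the one-period game in which a seller who does not sell receives $\delta$ times the option value of the next state. If $S$ is empty, no buyer comes, and every profile is an equilibrium with profit $V(n,h)$. In statements involving $m$, $M$, $L$ or $U$, we take $S\neq\emptyset$.

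#### 3.1.2 Oligopoly Competition in One Period

Let $n\ge2$. Suppose that a seller's rivals are ahead of it in the queue independently, with probabilities $x\in[0,1]^{n-1}$. Let $K(x)$ be the number ahead, and put

$$Z_d(x)=\Pr(K(x)<d),\qquad A(x)=\sum_{d\in S}\pi_dZ_d(x),\qquad G(x)=\frac{\sum_{d\in S}\pi_dZ_d(x)c_d}{A(x)}.$$

Thus $A$ is the probability of selling, and $G$ is the mean of $c_D$ conditional on selling. We have $A(x)=0$ exactly when at least $M$ coordinates of $x$ equal $1$. In that case we set $G(x)=U$. We call $x$ *contested* if $0<Z_d(x)<1$ for some $d\in S$.

**Lemma 1.**

1. $G$ is symmetric, continuous and nondecreasing, with $L=G(0)\le G\le U$.
2. If $x\le y$, $x\ne y$, $y$ is contested and $G(y)<U$, then $G(x)<G(y)$.
3. If $L<U$, then $G(x)=U$ exactly when at least $k$ coordinates of $x$ equal $1$.

For $x\in[0,1]^n$, let $g(x)=\min_iG(x_{-i})$. By Lemma 1, the minimum is attained by deleting a largest coordinate. When $L<U$, let $\Theta$ be the set of $\theta\in[0,1]^n$ with at least $k+1$ coordinates equal to $1$, and define

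$$\gamma_\theta(y)=g\big(\min\{y,\theta_1\},\dots,\min\{y,\theta_n\}\big).$$

**Lemma 2.** If $L<U$ and $\theta\in\Theta$, then $\gamma_\theta$ is a continuous, strictly increasing bijection from $[0,1]$ onto $[L,U]$.

Given price distributions $F=(F_1,\dots,F_n)$, let $u_i(p)$ be seller $i$'s stage profit at price $p$ minus $V(n,h)$. We call it the *excess*. The next lemma allows a slack $\varepsilon$, which is needed for the infinite horizon.

**Lemma 3.** Let $n\ge1$ and $\varepsilon\ge0$. Suppose that there are numbers $e_i$ such that, for every $i$, $u_i(p)\le e_i$ for all $p$ and $u_i(p)\ge e_i-\varepsilon$ for $F_i$-almost all $p$. Then $0\le e_i\le n\varepsilon$ for every $i$.

**Proposition 4.** Let $n\ge1$ and $S\ne\emptyset$. A profile $F$ is a Nash equilibrium of $\Gamma(n,h)$ if and only if the following three conditions hold.

1. No seller prices below $L$.
2. If $L<U$, there is $\theta\in\Theta$ such that
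$$F_i(p)=\min\{\gamma_\theta^{-1}(p),\theta_i\}\qquad\text{for all }i\text{ and all }p\in[L,U).$$
3. At least $\min\{M+1,n\}$ sellers have $F_i(U)=1$.

Every equilibrium gives each seller $V(n,h)$. The equilibrium is unique if and only if

$$\{n-1,n\}\subseteq S,\qquad\text{or}\qquad L=U\ \text{ and }\ M\ge n-1.\tag{2}$$

Otherwise there is a continuum of equilibria.

Thus seller $i$ follows a common distribution until it has used probability $\theta_i$. It puts the rest at $U$, or above $U$ where condition 3 permits.

The choice $\theta=(1,\dots,1)$ gives the symmetric equilibrium of [6]. Its support reaches the reservation price only if $\pi_n>0$. For binary demand and $n\ge2$ we have $L=U$ and $M=1$. The conditions then say that at least two sellers post $L$ and nobody posts less, in agreement with [6, Proposition 3.4].

#### 3.1.3 Oligopoly Competition with Finite Planning Horizon

**Proposition 5.** Let $T<\infty$, and assume (H1) and (H2).

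1. A profile is an SPNE if and only if, after every history with $S\ne\emptyset$, it prescribes distributions satisfying conditions 1–3 of Proposition 4.
2. In every SPNE and after every history, each remaining seller's expected profit is $V(n,h)$, and almost surely $\min\{D_t,n\}$ units are sold in the current period.
3. The SPNE is unique if and only if $S\neq\emptyset$ and (2) holds at every state that occurs after some history. Otherwise there is a continuum of SPNEs.

In particular, the SPNE is unique if, conditional on every $h$, the variable $\min\{D_t,N\}$ takes each of the values $1,\dots,N$ with positive probability.

For i.i.d. demand, write $q_d=\Pr(D_t=d)$. With one period and $q_0<1$, condition (2) says that $q_{N-1}>0$ or $q_1=\dots=q_{N-1}=0$. Longer horizons are more restrictive.

**Corollary 6.** Let demand be i.i.d. with $q_0<1$, let $2\le T<\infty$, and assume (H2). The SPNE is unique if and only if the set of positive values in the support of $\min\{D_t,N\}$ is

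- $\{m,m+1,\dots,N\}$ for some $1\le m\le N$, or
- $\{m,m+1,\dots,N-1\}$ for some $N/2\le m\le N-1$.

For $N=2$ this condition always holds, which recovers the duopoly uniqueness results of [6].

#### 3.1.4 Oligopoly Competition with Infinite Planning Horizon

Now let $T=\infty$ and $\delta<1$, and let demand be i.i.d. with $q_0<1$. The option value $V(n)$ depends only on $n$. Property (1) still holds, and Lemmas 1–3 and Proposition 4 apply unchanged. Call a profile *competitive* if it prescribes an equilibrium from Proposition 4 after every history.

**Proposition 7.** In this setting:

1. Every competitive profile is an SPNE, with profits $V(n)$.
2. If $\delta q_0<1/N$, every SPNE is competitive.
3. For any $\delta<1$, every SPNE whose price distributions depend only on the date and the set of remaining sellers is competitive.
4. If $q_d=0$ for $1\le d\le N-2$, $q_{N-1}>0$ and $\delta q_0\ge1/N$, some SPNE gives every seller more than $V(N)$.

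In particular, a duopoly with $q_1>0$ has a unique SPNE if and only if $\delta q_0<1/2$.

## 4 Appendix

We first derive the payoff formulas used in the proofs.

**Acceptable prices.** A seller who posts $p\le1$ and has $K$ rivals ahead sells exactly when $D>K$. Otherwise exactly $D$ rivals sell, and the seller receives $c_D$. Since $V(n,h)=\mathbb E[c_D\mid h]$, its excess against $x$ is

$$\varphi(p,x)=\sum_{d\in S}\pi_dZ_d(x)(p-c_d)=A(x)\big(p-G(x)\big).\tag{3}$$

To break ties, give the sellers independent uniform labels in $[0,1]$, with smaller labels served first. Define

$$x_j(p,s)=(1-s)F_j(p-)+sF_j(p).$$

This is the probability that $j$ is ahead of a seller with price $p$ and label $s$. Therefore

$$u_i(p)=\int_0^1\varphi\big(p,x_{-i}(p,s)\big)\,ds\qquad(p\le1).\tag{4}$$

Let $\mu_j$ be the joint law of seller $j$'s price and label. Under $\mu_j$, the variable $x_j(p,s)$ is uniform on $[0,1]$. This is the standard distributional transform [10].

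**Withholding.** If $J$ rivals post acceptable prices, a withholding seller receives $\delta V(n-\min\{D_t,J\},(h,D_t))$. This is at most $c_D$. Equality holds if $D_t\le J$, and the inequality is strict if $D_t\ge n$, by (H2). Thus, for $p>1$,

$$u_i(p)\le0;\qquad u_i(p)<0\ \text{ if }M=n;\qquad u_i(p)=0\ \text{ if }J\ge M\text{ almost surely}.\tag{5}$$

**A.1 Proof of Lemma 1.** Symmetry, $G(0)=L$ and $G\le U$ follow from the definition and (1).

For part 3, $G(x)=U$ holds exactly when $Z_d(x)=0$ for every $d\in S$ with $d\le k$. This is equivalent to $Z_k(x)=0$, which says that at least $k$ coordinates equal $1$.

Continuity needs proof only at a point $x$ with $A(x)=0$. Choose a set $I$ of $M$ coordinates with $x_j=1$. For $y$ near $x$, write $K(y)=\sum_jB_j$ with independent Bernoulli terms. If $K(y)\le M-2$, then some $j\in I$ has $B_j=0$ and $K(y)-B_j\le M-2$. These two events are independent, and the second implies $K(y)<M$. Hence

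$$Z_{M-1}(y)\le Z_M(y)\sum_{j\in I}(1-y_j).$$

As $y\to x$ with $A(y)>0$, the weights defining $G(y)$ therefore concentrate on $d=M$, and $G(y)\to U$.

For monotonicity, fix $j$ and a point $x$ with $x_j<1$ and $A(x)>0$. Let $f$ be the mass function of $K(x)-B_j$. Its support is an integer interval $[a,b]$. Its generating polynomial has only real roots, so Newton's inequalities [7] give log-concavity: $f(r)^2\ge f(r-1)f(r+1)$. We have

$$Z_d=\sum_{r\le d-2}f(r)+(1-x_j)f(d-1),\qquad \frac{\partial Z_d}{\partial x_j}=-f(d-1).$$

Thus $Z_d>0$ exactly when $d\ge a+1$. For these $d$, put $\rho_d=f(d-1)/Z_d$. If $a+1\le d\le b+1$, then

$$\frac1{\rho_d}=1-x_j+\sum_{l\ge1}\frac{f(d-1-l)}{f(d-1)}.$$

By log-concavity, each ratio in the sum is nondecreasing in $d$ on this range. Each unit increase in $d$ also turns one zero ratio into a positive one. So $\rho_d$ is positive and strictly decreasing for $a+1\le d\le b+1$, and it is zero for larger $d$.

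Let $\nu_d=\pi_dZ_d/A$ on the set $\{d\in S:Z_d>0\}$, which contains $M$. Differentiating gives

$$\frac{\partial G}{\partial x_j}=\sum_d\nu_d\rho_d(G-c_d)=\sum_{d<d'}\nu_d\nu_{d'}(\rho_d-\rho_{d'})(c_{d'}-c_d)\ge0.\tag{6}$$

On each coordinate line, $A$ is affine, nonnegative and nonincreasing. It is therefore either identically zero or positive for all $x_j<1$. Together with continuity, (6) proves part 1.

Suppose in addition that $x$ is contested and $G(x)<U$. Let $d_0$ be the least $d\in S$ with $Z_d>0$. Then $c_{d_0}\le G(x)<c_M$, so $d_0<M$. Since $x$ is contested, $Z_{d_0}<1$, so $d_0\le b+1$ and $\rho_{d_0}>\rho_M$. The term $(d_0,M)$ in (6) is then positive.

For part 2, choose $j$ with $x_j<y_j$. Being contested and having $G<U$ are open conditions. Hence a small reduction of $y_j$ strictly lowers $G$, and monotonicity gives $G(x)<G(y)$. ∎

**A.2 Proof of Lemma 2.** Relabel so that $\theta_1=1$. Then $\gamma_\theta(y)=G(z(y))$, where $z(y)=(\min\{y,\theta_j\})_{j\ge2}$ has at least $k\ge m$ coordinates equal to $y$. Lemma 1 gives continuity, $\gamma_\theta(0)=L$ and $\gamma_\theta(1)=U$.

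Let $0<y<1$. Both $K(z(y))=0$ and $K(z(y))\ge m$ have positive probability, so $z(y)$ is contested. No coordinate equals $1$, so $G(z(y))<U$. By Lemma 1(2), $\gamma_\theta(y')<\gamma_\theta(y)<U$ for all $y'<y$. ∎

**A.3 Proof of Lemma 3.** Since $c_d\le1$, we have $e_i\ge u_i(1)\ge0$. If $n=1$ or $S=\emptyset$, then $u_i\le0$ everywhere, so $e_i\le\varepsilon$. Assume now that $n\ge2$ and $S\ne\emptyset$.

The function $A$ is nonincreasing and $G$ is nondecreasing. Hence the positive part $\varphi^+(p,x)=A(x)(p-G(x))^+$ is nonincreasing in $x$.

Letting prices increase to $p\in(0,1]$ in (4) gives $\varphi(p,F_{-j}(p-))\le e_j$. This also holds at $p=0$, where $\varphi\le0$. Consequently, for every $j$,

$$\varphi^+(p,y)\le e_j\qquad\text{whenever }p\le1\text{ and }y\ge F_{-j}(p-).\tag{7}$$

Fix $i$. We may assume $e_i>\varepsilon$, so that $i$ never withholds, by (5). Let $\ell$ be the least point of its support. There are prices $p\in[\ell,1]$ arbitrarily close or equal to $\ell$ with

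$$e_i-\varepsilon\le u_i(p)\le\varphi^+(p,F_{-i}(\ell-)).$$

For $j\neq i$, the vector $F_{-j}(\ell-)$ is obtained from $F_{-i}(\ell-)$, up to order, by replacing $F_j(\ell-)$ with $F_i(\ell-)=0$. Taking the limit and using (7),

$$e_i-\varepsilon\le\varphi^+(\ell,F_{-i}(\ell-))\le\varphi^+(\ell,F_{-j}(\ell-))\le e_j\qquad\text{for all }j.\tag{8}$$

If some $j$ withholds with positive probability, then $e_j\le\varepsilon$, and (8) gives $e_i\le2\varepsilon\le n\varepsilon$.

Otherwise let $b\le1$ be the greatest point in any seller's support, and let $r$ be the number of sellers with an atom at $b$. Note that $\varphi(b,\mathbf 1)=\pi_n(b-1)\le0$.

If $r=0$, take a seller $j$ whose support contains $b$. Passing to the limit along prices $p\to b$ with $u_j(p)\ge e_j-\varepsilon$ gives $e_j-\varepsilon\le\varphi(b,\mathbf 1)\le0$. Again $e_i\le2\varepsilon$.

If $r\ge1$, let $j$ be any seller with an atom at $b$. Condition on the order of the labels of the $r$ sellers with atoms there. For each order, $j$'s excess at $b$ is $\varphi(b,y)$ for some $y\ge F_{-j}(b-)$, which is at most $e_j$ by (7). With probability $1/r$, its label is last, and then $y=\mathbf 1$. Therefore

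$$e_j-\varepsilon\le u_j(b)\le(1-1/r)e_j,$$

so $e_j\le r\varepsilon$. If $r=n$, take $j=i$. If $r<n$, then (8) gives $e_i\le(r+1)\varepsilon\le n\varepsilon$. ∎

**A.4 Proof of Proposition 4.** If $n=1$, then $L=U=1$ and the only optimal price is $1$, as claimed. Let $n\ge2$.

*Sufficiency.* Suppose that conditions 1–3 hold. We show that $u_i\le0$ everywhere, with equality $F_i$-almost surely.

- For $p<L$, we have $u_i(p)\le0$ because $G\ge L$. These prices are not used.
- For $L\le p<U$, there are no atoms and $G(F_{-i}(p))\ge g(F(p))=p$. Hence $u_i(p)\le0$. Equality holds when $\gamma_\theta^{-1}(p)\le\theta_i$, since $F_i(p)$ is then a largest coordinate. These prices carry all of $i$'s probability below $U$.
- At $p=U$, we have $G(x_{-i}(U,s))=U$ for every $s$. This is immediate if $L=U$. Otherwise at least $k$ rivals have $F_j(U-)=1$, and Lemma 1(3) applies. So $u_i(U)=0$.
- For $p>U$ and $M=n$, the seller withholds. This has negative excess and is not used.
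- For $p>U$ and $M<n$, at least $M$ rivals surely post at most $U$. So $u_i(p)=0$ by (3)–(5).

*Necessity.* Let $F$ be an equilibrium. Lemma 3 with $\varepsilon=0$ shows that every seller's equilibrium excess is zero. This proves the claim about profits, and (7) holds with $e_j=0$.

Suppose that prices below $L$ have positive probability. Then some seller $i$ sells at such prices with positive probability. For $p<L$, (3) and (4) bound $u_i(p)$ above by $p-L$ times the probability of a sale at $p$. So $u_i<0$ on a set of positive $F_i$-measure, a contradiction. This proves condition 1.

If $M=n$, condition 3 follows from (5). If $M<n$, then $U<1$. For $p\in(U,1]$, (7) forces $A(F_{-i}(p-))=0$. Letting $p\downarrow U$ shows that every seller has at least $M$ rivals with $F_j(U)=1$. Applying this to one of those rivals gives $M+1$ such sellers. This proves condition 3.

It remains to prove condition 2, so let $L<U$. By (7) and the convention for $A=0$,

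$$g(x(p,s))\ge p\qquad\text{for all }p\le U\text{ and all }s.\tag{9}$$

The integrand in (4) is nonpositive, and the equilibrium excess is zero. Hence $\varphi(p,x_{-j}(p,s))=0$ for $\mu_j$-almost all pairs with $p\le1$. If $g(x)<U$, then at most $k<M$ coordinates of $x$ equal $1$, so $A(x_{-j})>0$ for every $j$. It follows that

$$G(x_{-j}(p,s))=p\quad\text{for }\mu_j\text{-almost all }(p,s)\text{ with }p<U\text{ and }g(x(p,s))<U.\tag{10}$$

*Step 1: $g(x(p,s))=p$ for all $p\in[L,U)$ and all $s$.* By (9) and monotonicity, it suffices to exclude $g(F(p))>p$.

As $(p',s)$ increases lexicographically from $(0,0)$ to $(p,1)$, the vectors $x(p',s)$ trace a monotone curve from $0$ to $F(p)$. The curve is continuous when parametrized by the sum of its coordinates, because the labels fill every jump. If $g(F(p))>p$, then, since $g(0)=L\le p$, the curve contains points $x'\le x''$ with

$$p<g(x')<g(x'')<U.$$

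Choose $j$ with $x'_j<x''_j$. The event $x'_j<x_j(p',s)<x''_j$ has positive $\mu_j$-probability. On it, $p'\le p$ and $x'\le x(p',s)\le x''$. Thus $g(x(p',s))<U$ and $G(x_{-j}(p',s))\ge g(x')>p'$, contradicting (10).

*Step 2: for $\mu_j$-almost all $(p,s)$ with $p\in[L,U)$, if $x_{-j}(p,s)$ is contested, then $x_j(p,s)=\max_ix_i(p,s)$.* By Step 1 and (10), we may assume $G(x_{-j})=p<U$. If $x_i>x_j$, then $x_{-i}$ is obtained from $x_{-j}$, up to order, by lowering one coordinate. Lemma 1(2) gives $G(x_{-i})<p$, contradicting (9).

*Step 3: $F_i(p)<1$ for all $i$ and all $p<U$.* At an uncontested vector, every $Z_d$ with $d\in S$ is $0$ or $1$. The values of $G$ at such vectors therefore form a finite set $\Lambda$.

Suppose that $F_i(b)=1$ for some $b\in[L,U)$. Choose $b<p_1<p_2<U$ with $[p_1,p_2]\cap\Lambda=\emptyset$. By Step 1, $F(p_1)\ne F(p_2)$, so some seller $j$ gives $(p_1,p_2]$ positive probability. For $\mu_j$-almost all pairs with price in this interval, $G(x_{-j})=p\notin\Lambda$, so $x_{-j}$ is contested. Step 2 then gives $x_j(p,s)=1$. This is impossible, because $x_j$ is uniform under $\mu_j$.

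*Step 4: a seller who falls behind puts no further probability below $U$.* Let $L<p<U$. By Step 3, $Z_d(x_{-j}(p,s))>0$ for every $d\in S$. These numbers are not all $1$, since $G(x_{-j})\ge p>L$. So $x_{-j}$ is contested, and Step 2 gives

$$x_j(p,s)=\max_ix_i(p,s)\quad\text{for }\mu_j\text{-almost all }(p,s)\text{ with }L<p<U.\tag{11}$$

Put $W(p)=\max_iF_i(p)$ and $\theta_j=F_j(U-)$. Suppose that $F_j(p)<\min\{W(p),\theta_j\}$ for some $p\in[L,U)$. The event

$$F_j(p)<x_j(p',s)<\min\{W(p),\theta_j\}$$

has positive $\mu_j$-probability. On it, $p<p'<U$ and $x_j(p',s)<W(p)\le\max_ix_i(p',s)$. This contradicts (11). Hence $F_j(p)=\min\{W(p),\theta_j\}$ on $[L,U)$.

Letting $p\uparrow U$ in Step 1 gives $g(\theta)=U$. By Lemma 1(3), every $\theta_{-i}$ has at least $k\ge1$ coordinates equal to $1$, so $\theta\in\Theta$. Step 1 now reads $\gamma_\theta(W(p))=p$, and Lemma 2 gives $W=\gamma_\theta^{-1}$ on $[L,U)$. This is condition 2.

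*Uniqueness.* Suppose that $L<U$. Every $\theta\in\Theta$ yields an equilibrium when the remaining probability is placed at $U$. Distinct vectors yield distinct equilibria, since $\theta_i=F_i(U-)$. If $k<n-1$, then $\Theta$ is a continuum. If $k=n-1$, then $\theta=\mathbf 1$ and no probability remains, so the equilibrium is unique. The case $L<U$ with $k=n-1$ is equivalent to $\{n-1,n\}\subseteq S$.

Suppose that $L=U$. Then at least $\min\{M+1,n\}$ sellers post $U$, and the others may use any distribution on $[U,\infty)$. This gives one profile if $M\ge n-1$, and a continuum otherwise. ∎

**A.5 Proof of Proposition 5.** Fix an SPNE. Continuation profits equal $V=0$ after period $T$. Suppose that they equal the option values after every history at date $t+1$. Then, after any history at date $t$, the prescribed distributions must be a Nash equilibrium of $\Gamma(n,h)$. By Proposition 4, or trivially if $S=\emptyset$, the profits at date $t$ equal $V(n,h)$. Backward induction gives necessity in part 1 and the profits in part 2.

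Conversely, suppose that a profile prescribes a stage equilibrium after every history. The same induction shows that conforming gives $V(n,h)$ and that no strategy gives more. So the profile is an SPNE.

By condition 3, at least $M$ sellers surely post acceptable prices. Hence $\min\{D_t,n\}$ units are sold.

For part 3, uniqueness at every state determines the entire profile. If uniqueness fails at a state that can occur, vary the stage equilibrium at that state and hold it fixed elsewhere. By part 1, this gives a continuum of SPNEs.

Under the final hypothesis, $S=\{1,\dots,n\}$ at every state, so (2) holds. ∎

**A.6 Proof of Corollary 6.** Let $S_n$ denote $S$ when $n$ sellers remain, and let $m$ and $M$ refer to $S_N$. Condition (2) at the initial state requires $M\ge N-1$, so assume this. Every $n\in\{1,\dots,N\}$ can then occur in period 2: let $n$ sellers withhold, let the others post $1$, and let at least $N-1$ buyers arrive.

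For $n\le M$ we have $n\in S_n$. By (1), $L=U$ then holds exactly when $S_n=\{n\}$, that is, when $n\le m$. So (2) says that $n\le m$ or $n-1\in S_N$. This holds for all $n\le M$ exactly when $S_N=\{m,\dots,M\}$. If $M=N$, the proof is complete.

If $M=N-1$, we also need $c_m=c_{N-1}$ at every state with $N$ sellers. In the last period both are zero. In an earlier period, $c_{N-1}-c_m$ is $\delta$ times the difference between the next period's option values with one seller and with $N-m$ sellers.

If $N-m\le m$, the first buyer and the $(N-m)$th buyer always arrive together, so the difference is zero. If $N-m>m$, then with probability $q_m>0$ the next period brings the first buyer but not the $(N-m)$th. By (H2), the difference is positive. Since $T\ge2$, uniqueness holds exactly when $m\ge N/2$. ∎

**A.7 Proof of Proposition 7.** *Part 1.* Against a competitive profile, a seller's expected current revenue plus discounted next option value is at most $V(n)$, with equality if it conforms. Iterate this relation. The remainder tends to zero because $V\le1$ and $\delta<1$.

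*Part 2.* We bound the supremum of continuation profits in terms of itself, a standard method in repeated games [1]. A seller who always posts $1$ sells by date $\tau$, so it can guarantee $V(n)$.

Fix an SPNE and use induction on $n$. Assume that profits equal the option values whenever fewer than $n$ sellers remain. Let $E\in[0,1]$ be the supremum of profit minus $V(n)$, over all histories with $n$ sellers and all sellers present.

Fix such a history, with prescribed distributions $F$ and profits $V(n)+e_i$. Posting $p$ and then conforming gives $V(n)+u_i(p)+w_i(p)$, where

$$0\le w_i(p)\le\delta E\,\Pr(\text{no unit is sold}\mid p).$$

Hence $u_i\le e_i$ everywhere, and $u_i+w_i=e_i$ holds $F_i$-almost surely. There are two cases.

- Every seller withholds with positive probability. Then (5) gives $e_i\le\delta E$ for all $i$.
- Some seller surely posts an acceptable price. Then, for every $i$ and $F_i$-almost all $p$, the probability of no sale is $q_0$. Lemma 3 with $\varepsilon=\delta q_0E$ gives $e_i\le n\delta q_0E$.

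Taking suprema gives $E\le\max\{\delta,n\delta q_0\}E$, so $E=0$. Thus $w_i=0$, and $F$ is a stage equilibrium.

*Part 3.* Use the same induction. Seller $i$'s continuation profit after a period without sales is now $V(n)+e_i'$, where $e_i'\in[0,E]$ does not depend on the posted prices. The first case is unchanged. In the second case, $w_i\ge\delta q_0e'_i$ everywhere, with equality $F_i$-almost surely. Apply Lemma 3 with $\varepsilon=0$ to the numbers $e_i-\delta q_0e_i'$. It gives $e_i=\delta q_0e_i'\le\delta E$. Hence $E\le\delta E$, and $E=0$.

*Part 4.* Let all sellers post $1$ until a buyer arrives or someone deviates. Afterwards, let them follow a fixed competitive profile. Put $C=q_{N-1}(1-c_{N-1})>0$. In the initial phase, the profit $V(N)+e$ from conforming satisfies

$$e=\frac{N-1}{N}\,C+\delta q_0e.$$

Thus $e\ge C$ when $\delta q_0\ge1/N$. By (3) and (5), a deviation gives at most $V(N)+C$. The one-shot deviation principle shows that the profile is an SPNE.

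Finally, if $N=2$ and $q_1>0$, then (2) holds for $n=1$ and $n=2$. The competitive profile is therefore unique, and parts 2 and 4 give the last assertion. ∎

## 5 Numerical Results

**A better rank can hurt.** Take the parameters of [6]: Poisson demand with mean $0.5$, $\delta=0.9$ and reservation price $40$. For $N=3$ and $T=2$, the first-period values in these price units are

$$c_1\approx3.25,\qquad L\approx6.69,\qquad c_2\approx14.16,\qquad U=40.$$

Moving from third to second place at price $p$ changes profit by $q_2(p-c_2)$. This is negative on $[L,c_2)$, which is part of the equilibrium support. The SPNE is nevertheless unique, by Proposition 5.

**The deadline matters.** The same parameters give $\delta q_0\approx0.546>1/2$. As $T\to\infty$, the unique duopoly profit converges to about $28.78$. The infinite-horizon duopoly also has the equilibrium of Proposition 7(4), with profit about $31.72$.

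**An asymmetric equilibrium.** Return to reservation price $1$. Let $N=3$ and $\delta<1$, and let demand be i.i.d. uniform on $\{1,2\}$. For $T=1$, the unique equilibrium has all prices equal to zero. For $T=2$, the first period has $c_1=\delta/2$, $c_2=U=\delta$ and $k=1$. Every $\theta=(1,1,\theta_3)$ gives an equilibrium. At $\theta_3=0$, the third seller posts $\delta$ and the other two use

$$F(p)=\frac{4p-3\delta}{2p-\delta},\qquad \frac{3\delta}4\le p\le\delta.$$

Each seller earns $3\delta/4$.

**Condition (H1) cannot be dropped.** Let $N=3$, $T=2$ and $\delta<1$. Let $(D_1,D_2)$ be $(1,2)$ or $(2,0)$ with equal probability. Then $c_1=\delta$ and $c_2=0$.

If all sellers post $p$ in the first period, the three ranks earn $p$, $(p+\delta)/2$ and $\delta/2$. Each seller therefore expects $p/2+\delta/3$. A lower price earns less than $p$, and a higher price earns $\delta/2$. So every $p\in[\delta/3,2\delta/3]$, followed by equilibrium play in the last period, gives an SPNE. Their profits fill the interval $[\delta/2,2\delta/3]$.

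## 6 Conclusions

Under (H1) and (H2), finite-horizon competition among identical sellers with one unit each determines profits and total sales uniquely. It determines pricing strategies uniquely exactly when buyers may arrive and (2) holds at every state. This settles the uniqueness question of [6] under those conditions: the answer is positive for full-support demand and negative in general. Without a deadline, periods with no buyer give sellers time to punish a price cut. For discounted i.i.d. demand, $1/N$ is the largest constant, independent of the demand distribution, such that keeping $\delta q_0$ below it rules out collusion.

The proofs use identical sellers and unit capacities. Sellers with several units, or with different costs, are not covered. For $N\ge3$, the exact infinite-horizon threshold for an arbitrary fixed demand distribution is also not determined here.
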